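# Multiplication in Limit Datalog Programs: Fact Entailment Beyond Limit-Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fact entailment in limit Datalog is coNExpTime-complete in combined and coNP-complete in data complexity for *limit-linear* programs, which never multiply two recursively computed values. We study *limit-quadratic* programs, where one atom in each rule may have degree two. The same two bounds hold if the quadratic terms satisfy a sign condition that we call *copositivity*. If quadratic terms have arbitrary signs but occur only in rule heads, the upper bounds hold with an oracle for PosSLP, and data complexity is in coNP if and only if PosSLP is in NP. For arbitrary limit-quadratic programs, entailment is coN2ExpTime-complete in combined and coNExpTime-complete in data complexity.

## 1 Introduction

Declarative data analysis needs both recursion and arithmetic, and their unrestricted combination is undecidable [Dantsin et al., 2001]. Kaminski et al. [2017] proposed *limit programs*, whose numeric intensional predicates record only a maximal or a minimal value. Their main theorem states that fact entailment for *limit-linear* programs is coNExpTime-complete in combined and coNP-complete in data complexity.

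Limit-linearity excludes some basic tasks. Suppose that each component of a product is basic, is a choice between two components, or is assembled from two components. On acyclic data, the following rules count the configurations of each component using a max predicate $nc$.

$$\mathit{basic}(x)\to nc(x,1)\tag{1}$$
$$\mathit{choice}(x,y,z)\wedge nc(y,m)\wedge nc(z,n)\to nc(x,m+n)\tag{2}$$
$$\mathit{both}(x,y,z)\wedge nc(y,m)\wedge nc(z,n)\wedge(0\le m)\wedge(0\le n)\to nc(x,m\times n)\tag{3}$$

Rule (3) is not limit-linear, and the counts can have exponentially many bits.

Later work added negation and disjunction [Kaminski et al., 2018; 2020; 2022]. It allows multiplication by exact values from lower strata, but recursion remains linear in its arithmetic. Cathcart Burn et al. [2021] extended decidability to other background theories, provided that these are decidable, which integer arithmetic with multiplication is not. In program analysis, Leroux and Sutre [2007] and Gawlitza and Seidl [2007] solve recursive integer constraints with multiplication, but without the arbitrary linear comparisons available in limit rules.

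Our contributions are as follows. We introduce three classes of negation-free programs, each properly containing the limit-linear ones. A *limit-quadratic* rule may have one atom of degree two. It is *head-quadratic* if only the head can be this atom. It is *copositive* if, roughly speaking, the quadratic terms can only help to derive a better value, as in rule (3). We prove the following bounds.

| Programs | Data complexity | Combined complexity |
|---|---|---|
| copositive | coNP-complete | coNExpTime-complete |
| head-quadratic | in coNP$^{\mathrm{PosSLP}}$; coNP- and PosSLP-hard | in coNExpTime$^{\mathrm{PosSLP}}$; coNExpTime-hard |
| limit-quadratic | coNExpTime-complete | coN2ExpTime-complete |

The first row is the theorem of Kaminski et al. [2017] under a weaker hypothesis. The second rests on our main technical result: the finite values in the least model of a head-quadratic program can be ordered so that each is a quadratic polynomial, with short coefficients, in the preceding ones. Decidability alone could be obtained by enumerating proofs and models in parallel, as Cathcart Burn et al. do, and checking models using the results of Del Pia et al. [2017]. That argument gives no complexity bound.

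All proofs are in the appendix.

## 2 Preliminaries

We use the language of Kaminski et al. [2017], including their normal form for rule bodies.

**Syntax.** A predicate is an *object* predicate, or it has one numeric position, which comes last. A numeric predicate is *ordinary*, *min*, or *max*, and the last two kinds are *limit* predicates. Numeric terms are built from integers and variables using $+$, $-$, and $\times$. A rule body is a conjunction of function-free standard atoms and comparisons $(s_1<s_2)$ or $(s_1\le s_2)$. Each variable occurs in a standard body atom, and each numeric variable occurs in exactly one. A *limit program* is a finite set of facts and of rules whose heads are object or limit atoms.

A *limit variable* is a numeric variable of a limit body atom. The *semi-grounding* of a program replaces all other variables by constants of the program in all possible ways. It preserves entailment.

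**Semantics.** A model is a set of facts that satisfies all rules and is closed as follows: with $B(\mathbf a,k)$, it contains $B(\mathbf a,k')$ for all $k'\le k$ if $B$ is max, and for all $k'\ge k$ if $B$ is min. We write $\mathcal P\models\alpha$ if fact $\alpha$ belongs to all models of $\mathcal P$.

**Complexity.** Integers are coded in binary, and $\ell$ is the size of $\mathcal P$ and $\alpha$. In data complexity, $\mathcal P$ is a fixed program together with an input set of facts. To treat both measures at once, we call a quantity *moderate* if it is at most $\ell^{O(1)}$ in the data setting and at most $2^{\ell^{O(1)}}$ in the combined setting. A rational number is *short* if its bit length is moderate. In both settings, $C$ stands for a number of the form $2^{\ell^{O(1)}}$ that may grow from one occurrence to the next. We write $\|\cdot\|$ for the maximum norm.

PosSLP asks whether a circuit over $0,1,+,-,\times$ evaluates to a positive integer. It lies in the counting hierarchy, and so in PSpace [Allender et al., 2009]. Exponential-time machines may ask exponentially long oracle queries.

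**Arithmetic.** Besides standard facts about polyhedra [Schrijver, 1986], we use three results.

- **(R1)** In each fixed dimension, one can decide in polynomial time whether a rational polytope has an integer point and, if so, maximise any rational quadratic polynomial over its integer points [Ari and Hildebrand, 2026b].
- **(R2)** Given $w\in\mathbb Q^k$ and $N$, one can compute $\bar w\in\mathbb Z^k$ with $\|\bar w\|\le2^{4k^3}N^{k(k+2)}$ such that $w\cdot y$ and $\bar w\cdot y$ have the same sign for all $y\in\mathbb Z^k$ with $\|y\|_1<N$. The algorithm runs in polynomial time, and its number of arithmetic operations and comparisons is polynomial in $k$ and $\log N$ [Frank and Tardos, 1987].
- **(R3)** Given $k$ in unary and a system of linear constraints and equations $\xi=\xi'\xi''$, it is NExpTime-hard to decide whether the system has a solution in natural numbers below $2^{2^k}$ [Cantone, 2026, Proposition 12 and Section 6.3].

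Results (R1) and (R2) are needed only for the data upper bounds in the first two rows of the table, and (R3) only for the lower bounds in the third.

## 3 Limit-Quadratic Programs

The *degree* of a term is its syntactic degree in the limit variables, with all other variables having degree zero. All terms of a limit-linear rule have degree at most one.

**Definition 1.** A limit rule is *limit-quadratic* if its terms have degree at most two and at most one of its atoms contains a term of degree two. If there is such an atom, the *objective* of the rule is

- $s$ if the atom is a max head $B(\mathbf t,s)$;
- $-s$ if it is a min head $B(\mathbf t,s)$; and
- $s_2-s_1$ if it is a comparison $(s_1<s_2)$ or $(s_1\le s_2)$.

Otherwise, the objective is $0$. A limit-quadratic rule is *head-quadratic* if no comparison contains a term of degree two. It is *copositive* if the homogeneous degree-two part of its objective is nonnegative under each integer assignment satisfying its comparisons of degree at most one. A program has one of these properties if all of its rules do.

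Our algorithms do not need to test copositivity. A sufficient syntactic condition is that the degree-two part is a sum of squares and of products of variables $m$ for which $(0\le m)$ occurs in the body.

**Example 2.** Rule (3) is copositive and head-quadratic. If $nc$ is made a min predicate, the rule remains head-quadratic but is no longer copositive. The following rule is limit-quadratic and has neither of the other two properties.

$$\mathit{budget}(x,m)\wedge \mathit{price}(x,n)\wedge \mathit{nat}(k)\wedge(k\times n\le m)\to \mathit{afford}(x,k)$$

Here $\mathit{budget}$ and $\mathit{afford}$ are max, and $\mathit{price}$ and $\mathit{nat}$ are min. Given the fact $\mathit{nat}(0)$, the rule divides one computed value by another.

Some restriction on the degree and the number of nonlinear atoms is necessary. Solvability of quadratic systems $p_1=\dots=p_k=0$ over $\mathbb N$ is undecidable. As in the reduction of Kaminski et al. [2017], one rule can test it using either $2k$ quadratic comparisons or the quartic max head $B(-\sum_j p_j^2)$.

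## 4 Arithmetic Characterisation of Entailment

We next present the pseudo-interpretations of Kaminski et al. [2017] as vectors. Given a limit-quadratic program $\mathcal P$ and a fact $\alpha$, we add a rule $\alpha\to \mathit{goal}$ for a fresh nullary predicate and take the semi-grounding. We turn min predicates into max predicates by negating their numeric arguments. We replace each object or ordinary atom $\gamma$ by $B_\gamma(0)$ for a fresh max predicate $B_\gamma$. Finally, we replace each integer in a standard body atom by a fresh variable constrained to equal it.

A *node* is a max predicate with a tuple of objects that occurs in the result. The number $n$ of nodes and the number of rules are moderate, and each rule has size polynomial in $\ell$. An interpretation is now a vector $x\in(\mathbb Z\cup\{\pm\infty\})^n$ giving the supremum of the values at each node. Each rule says that, for all $z\in\mathbb Z^d$,

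$$\bigwedge_{j\in\operatorname{dom}\sigma}(z_j\le x_{\sigma(j)})\ \wedge\ (A'z\le b')\ \wedge\ (f(z)>0)\ \to\ s(z)\le x_i.\tag{4}$$

Here $f$ and $s$ are integer polynomials of degree at most two, and either the conjunct with $f$ is absent or $s$ is linear. In head-quadratic programs, this conjunct is always absent. Adding a dummy variable ensures $d\ge1$.

Models are closed under pointwise infima, so there is a least model $x^*$, called the *closure*. Thus $\mathcal P\not\models\alpha$ holds if and only if $x^*_{\mathit{goal}}=-\infty$, and if and only if some model has $x_{\mathit{goal}}=-\infty$.

Rule (4) holds trivially if $x_i=\infty$ or some $x_{\sigma(j)}=-\infty$. Otherwise, it fails exactly when the following system has a solution. Solutions of such systems are always required to be integral.

**Definition 3.** The *violation system* of rule (4) at $x$ is

$$Az\le b,\qquad q(z)>\beta,\tag{5}$$

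where $Az\le b$ contains $A'z\le b'$ and each $z_j\le x_{\sigma(j)}$ with $x_{\sigma(j)}$ finite. If $f$ is absent, then $(q,\beta)$ is $(s,x_i)$ for finite $x_i$ and $(0,-1)$ for $x_i=-\infty$. If $f$ is present, then $(q,\beta)=(f,0)$, and $Az\le b$ also contains $s(z)\ge x_i+1$ when $x_i$ is finite.

From now on, $A$ and $q$ have size polynomial in $\ell$, whereas the integers in $b$ and $\beta$ are arbitrary. We write $Q(y)=\frac12y^{\mathsf T}Hy$ for the degree-two part of $q$, so that

$$\nabla q(z)=Hz+h,\qquad q(z+y)=q(z)+\nabla q(z)\cdot y+Q(y),$$

where $H$ is a symmetric integer matrix and $h$ is an integer vector.

A *direction* is a primitive integer vector that spans the kernel of some set of rows of $A$ and of the identity matrix. Let $\hat A$ consist of the rows of $A$, those of the identity, and $(He)^{\mathsf T}$ for each direction $e$. Let $\Delta$ be the largest magnitude of a minor of $\hat A$. Then $\Delta\le C$, and $\|e\|\le\Delta$ for each direction $e$. The number of minors of $\hat A$ is at most exponential in a polynomial of the dimensions of $A$, so it is moderate.

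The next lemma is a variant of the argument of Lokshtanov [2015], as refined by Ari and Hildebrand [2026a].

**Lemma 4.** *Let $Az\le b$ define a polytope with an integer point. Then some maximiser $z$ of $q$ over its integer points satisfies $Bz=\hat b-t$, where $B$ is nonsingular, $t$ is integral with $\|t\|\le C$, and each row of $(B\mid\hat b)$ is either a row of $(A\mid b)$ or $((He)^{\mathsf T}\mid0)$ for a direction $e$.*

## 5 Complexity of Entailment: Bounded Models

Del Pia et al. [2017] showed that a solvable system (5) has a solution of polynomial bit length. We shall iterate such a bound $n$ times, so we need its precise dependence on $b$ and $\beta$.

**Lemma 5.** *Let $\|b\|,|\beta|\le M$ with $M\ge1$. If (5) has a solution, then it has one with $\|z\|\le CM^2$. If, in addition, $Q$ is nonnegative on the integer solutions of $Az\le b$, then it has one with $\|z\|\le CM$.*

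The closure of a copositive program can be too large to guess, as rule (3) shows. However, its $n$ values must leave a wide gap somewhere. By Lemma 5, replacing all values beyond the gap by $\pm\infty$ yields another model. Separating small from large values in this way is in the spirit of Rackoff [1978].

**Theorem 6.** *For $\mathcal P$ a limit-quadratic program and $\alpha$ a fact, $\mathcal P\not\models\alpha$ if and only if there is a model $x$ with $x_{\mathit{goal}}=-\infty$ whose finite entries have at most $4^n\ell^{O(1)}$ bits. If $\mathcal P$ is copositive, then $n\ell^{O(1)}$ bits suffice.*

It remains to check a guessed model. For use in Section 6, we also consider a compressed representation.

**Definition 7.** A *triangular description* of an interpretation $x$ lists the nodes with value $\infty$ and those with value $-\infty$. It also orders the other nodes as $i_1,\dots,i_k$ and gives rational polynomials $p_j$ of degree at most two such that

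$$x_{i_j}=p_j(x_{i_1},\dots,x_{i_{j-1}})\qquad\text{for }1\le j\le k.$$

It is *short* if all coefficients are short.

**Lemma 8.** *Whether $x$ is a model of a limit-quadratic program can be decided*

1. *in time polynomial in a moderate quantity and the size of $x$, if $x$ is given in binary; and*
2. *in moderate time with a PosSLP oracle, if $x$ is given by a short triangular description. This includes checking that the described values are integers.*

Theorem 6 and Lemma 8 give the upper bounds in the next two theorems.

**Theorem 9.** *For $\mathcal P$ a copositive program and $\alpha$ a fact, deciding $\mathcal P\models\alpha$ is coNExpTime-complete in combined and coNP-complete in data complexity.*

**Theorem 10.** *For $\mathcal P$ a limit-quadratic program and $\alpha$ a fact, deciding $\mathcal P\models\alpha$ is coN2ExpTime-complete in combined and coNExpTime-complete in data complexity.*

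The lower bounds in Theorem 10 use an idea of Kaminski et al. [2017]: a max predicate counts through candidate solutions and advances whenever the current one fails. Our candidates are exponentially long, and rules compute only monotone functions of the counter. We therefore make each test monotone by adding a large multiple of the counter, and then divide by the multiplier.

## 6 Compressing the Closure: Head-Quadratic Programs

The reduction for Theorem 10 divides by numbers with exponentially many bits, using a quadratic comparison. Without such comparisons, the closure has a much simpler structure.

Intuitively, if we lower some values of the closure, then some rule must fail, because the closure is the least model. The value derived by this rule has dropped by less than the value of its head node. The next lemma turns this failure into an equation satisfied by the closure. The lowered values enter the equation linearly, with nonnegative coefficients whose denominator is fixed in advance.

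**Lemma 11.** *Let $D\ge d\Delta^2$ be a common multiple of the nonzero minors of $\hat A$. Let $\eta$ be a positive integer, let $u$ be a vector of nonnegative multiples of $D$, and let $S=\{k\mid u_k>0\}$. Assume that (5) has no solution, but that*

$$Az\le b-u,\qquad q(z)>\beta-\eta$$

*has one. Then there are $\mu_k\in\frac1D\mathbb N$ for $k\in S$ and a rational polynomial $p$ of degree at most two such that*

$$\sum_{k\in S}\mu_ku_k<\eta\qquad\text{and}\qquad\beta-\sum_{k\in S}\mu_kb_k=p\big((b_k)_{k\notin S}\big).$$

*The coefficients of $p$ have bit length polynomial in $\ell+\log(D+\eta+\|u\|)$.*

We show that such equations determine the values of the closure one after another. Otherwise, we could lower all undetermined values in a way that contradicts the inequality in Lemma 11.

**Theorem 12.** *The closure of each head-quadratic program has a short triangular description.*

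In particular, the closure is computable, including which of its values diverge: it is the least of the finitely many models with such a description.

**Theorem 13.** *For $\mathcal P$ a head-quadratic program and $\alpha$ a fact, deciding $\mathcal P\models\alpha$ is in coNExpTime$^{\mathrm{PosSLP}}$ and coNExpTime-hard in combined complexity. In data complexity, it is in coNP$^{\mathrm{PosSLP}}$ and is both coNP- and PosSLP-hard. Data complexity is in coNP for every fixed head-quadratic program if and only if PosSLP is in NP.*

## 7 Conclusion and Future Work

We have shown that the complexity bounds for limit-linear programs extend to copositive programs, and we have determined the complexity of allowing one arbitrary quadratic atom per rule. Several questions remain. First, our bounds for head-quadratic programs match if PosSLP is in NP, but we have no unconditional completeness result for this class. Second, our results do not cover cubic heads or two quadratic atoms in a rule. Third, Theorem 12 may provide a basis for adding stratified negation, which requires computing the closure of each stratum.

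## References

- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 38(5), 2009.
- C. Ari and R. Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026a.
- C. Ari and R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026b.
- D. Cantone. Prequadratic Diophantine satisfiability is NEXPTIME-complete. arXiv:2612.34346, 2026.
- T. Cathcart Burn, L. Ong, S. Ramsay, and D. Wagner. Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. In *LICS*, 2021.
- E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 33(3), 2001.
- A. Del Pia, S. S. Dey, and M. Molinaro. Mixed-integer quadratic programming is in NP. *Math. Program.*, 162, 2017.
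- A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1), 1987.
- T. Gawlitza and H. Seidl. Precise fixpoint computation through strategy iteration. In *ESOP*, 2007.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*, 2017.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Stratified negation in limit Datalog programs. In *IJCAI*, 2018.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, and I. Horrocks. Complexity and expressive power of disjunction and negation in limit Datalog. In *AAAI*, 2020.
- M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, and I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 69(1), 2022.
- J. Leroux and G. Sutre. Accelerated data-flow analysis. In *SAS*, 2007.
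- D. Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310, 2015.
- C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.*, 6, 1978.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## A Proofs for Section 4

We write $A_k$ for row $k$ of $A$, and $A_I$ for the rows with indices in $I$. We use the following standard decomposition.

**Lemma A.1.** *Each $y\in\mathbb Q^d$ is a combination $\sum_e\lambda_ee$ of linearly independent directions with $\lambda_e>0$ such that, for each row $k$ and each $e$ in the sum, $A_ke$ is zero or has the sign of $A_ky$. In particular, each $\ker A_I$ is spanned by directions.*

*Proof.* Consider the vectors on which each row of $A$ and of the identity is zero or has the same sign as on $y$. They form a pointed cone that contains $y$ and whose extreme rays are generated by directions. Carathéodory's theorem gives the claim. ∎

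**Proof of Lemma 4.** Let $z$ be the lexicographically greatest maximiser, and let $I=\{k\mid b_k-A_kz<d\Delta^2\}$. For each integer vector $y\in\ker A_I$ with $\|y\|\le\Delta$, both $z+y$ and $z-y$ lie in the polytope.

Let $\mathcal E$ be the set of directions in $\ker A_I$. For $e\in\mathcal E$, the inequalities $q(z\pm e)\le q(z)$ give $|\nabla q(z)\cdot e|\le|Q(e)|$. Hence $|(He)\cdot z|\le|Q(e)|+|h\cdot e|\le C$.

It thus suffices to show that the rows of $A_I$ and the rows $(He)^{\mathsf T}$ with $e\in\mathcal E$ have rank $d$. If not, their kernel contains a nonzero integer vector $y$ with $\|y\|\le\Delta$. By Lemma A.1, $y$ is in the span of $\mathcal E$, so $Q(y)=0$. Then $q(z+y)+q(z-y)=2q(z)$, and both $z+y$ and $z-y$ are maximisers. One of them is lexicographically greater than $z$, a contradiction. ∎

## B Proofs for Section 5

**Proof of Lemma 5.** Choose a positive integer $T$ such that $[-T,T]^d$ contains a solution. Add the inequalities of this box and apply Lemma 4. The resulting maximiser solves (5). It equals $z(T)$ for a function $z(\tau)=u+\tau w$ with

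$$u,w\in\tfrac1\delta\mathbb Z^d,\qquad\delta=|\det B|\le C,\qquad\|u\|\le CM,\qquad\|w\|\le C.$$

These bounds do not depend on $T$. We consider only integers $\tau\equiv T\pmod\delta$, for which $z(\tau)$ is integral.

Each $A_kz(\tau)-b_k$ is affine in $\tau$, with slope zero or of magnitude at least $1/\delta$. Its sign is therefore constant from some threshold $T_1\le CM$ onwards. If $T<T_1$, then $z(T)$ satisfies both claims. So assume $T\ge T_1$. Then $Az(\tau)\le b$ for all $\tau\ge T_1$.

Write $q(z(\tau))-\beta=a_2\tau^2+a_1\tau+a_0$. The coefficients lie in $\delta^{-2}\mathbb Z$ and satisfy $|a_2|\le C$, $|a_1|\le CM$, and $|a_0|\le CM^2$. The sign of this polynomial is thus constant from some threshold $T_2$ onwards, where $T_1\le T_2\le CM^2$. If $T<T_2$, we take $z(T)$. Otherwise, we take $z(\tau)$ for the least $\tau\ge T_2$. This proves the first claim.

If $a_2\ne0$, all roots have magnitude at most $|a_1/a_2|+\sqrt{|a_0/a_2|}\le CM$, so the same argument proves the second claim. Assume $a_2=0$, and let $\tau_0\le T$ be the least $\tau\ge T_1$. If $a_1\le0$, then $z(\tau_0)$ is a solution. If $a_1>0$, then increasing $\tau$ by $\delta$ increases $q(z(\tau))$ by at least one. Since $Q(z(\tau_0))\ge0$, we have $q(z(\tau_0))-\beta\ge-CM$. Hence at most $CM$ such steps lead to a solution, and its norm is at most $CM$. ∎

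**Proof of Theorem 6.** The 'if' direction is immediate, so assume $x^*_{\mathit{goal}}=-\infty$.

Let $G(M)=CM^4$ in general, and $G(M)=CM$ for copositive programs. For $C$ large enough, Lemma 5 gives the following property.

> If rule (4) fails at an interpretation whose finite entries have magnitude at most $M$, then it fails for some $z$ with $\|z\|\le G(M)$ and $s(z)\ge-G(M)$.

In the copositive case, the bound on $s(z)$ holds because the degree-two part of $s$ is nonnegative at $z$.

Let $M_0=1$ and $M_{k+1}=G(M_k)$. One of the $n+1$ intervals $(M_k,M_{k+1}]$ with $0\le k\le n$ contains no $|x^*_i|$. Let $M$ be its left endpoint, and define

$$x_i=\begin{cases}\infty&\text{if }x^*_i>G(M),\\ x^*_i&\text{if }|x^*_i|\le M,\\ -\infty&\text{if }x^*_i<-G(M).\end{cases}$$

Then $x_{\mathit{goal}}=-\infty$, and $M\le M_n$ gives the required bit lengths.

Suppose that rule (4) fails at $x$, and take $z$ as in the property above. Whenever $x_{\sigma(j)}=\infty$, we have $z_j\le G(M)<x^*_{\sigma(j)}$. So $z$ also satisfies the body at $x^*$, and therefore $x_i<s(z)\le x^*_i$. This is possible only if $x_i=-\infty$. But then $x^*_i<-G(M)\le s(z)$, a contradiction. Thus $x$ is a model. ∎

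**Proof of Lemma 8.** We must decide moderately many systems (5). For each one, let $M=1+\beta^2+\sum_kb_k^2$ and add the box $\|z\|\le CM^2$ from Lemma 5.

Enumerate the moderately many pairs $(B,\hat b)$ of Lemma 4, and compute $z_0=\lfloor B^{-1}\hat b\rfloor$ for each. By that lemma, there is $R\le C$ such that (5) is solvable if and only if, for one of these $z_0$, some $y\in\mathbb Z^d$ satisfies

$$\|y\|\le R,\qquad Ay\le b-Az_0,\qquad w\cdot(1,y,Q(y))>0,\tag{6}$$

where $w=(q(z_0)-\beta,\nabla q(z_0),1)$.

In the combined setting, we try all $(2R+1)^d$ vectors $y$, which is a moderate number.

In the data setting, $d$ is bounded by a constant. We truncate each entry of $b-Az_0$ to the interval $[-d\Delta R-1,d\Delta R+1]$ and find the result by binary search. This does not change the solutions of (6). The integer vectors $(1,y,Q(y))$ have 1-norm at most $C$, so (R2) replaces $w$ by an equivalent vector of polynomial bit length. Now (R1) decides (6) in polynomial time. This proves claim 1.

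For claim 2, note that the procedure accesses the large numbers only through moderately many arithmetic operations and comparisons, and through the rounding in $z_0$. We represent a rational number by circuits for its numerator and denominator, so the oracle performs all comparisons. The rounding needs only the residues of the finite entries of $x$ modulo $\delta=|\det B|$.

To compute these, let $\delta_j$ be the least common denominator of the coefficients of $p_j$. For $j=1,\dots,k$, we compute $x_{i_j}$ modulo $\delta\delta_{j+1}\cdots\delta_k$. The earlier residues determine the integer $\delta_jp_j(x_{i_1},\dots,x_{i_{j-1}})$ modulo $\delta\delta_j\cdots\delta_k$. We can therefore check that it is divisible by $\delta_j$, which tests integrality, and then divide. All moduli are short. ∎

**Proof of Theorem 9.** To decide non-entailment, guess the model from Theorem 6, which has moderate size, and check it using Lemma 8. The lower bounds already hold for limit-linear programs [Kaminski et al., 2017]. ∎

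For the remaining lower bounds, let $\mathcal P_{\mathit{net}}$ consist of the fact $\mathit{nat}(0)$ and the following rules. Here $\mathit{val}$ is max, $\mathit{nat}$ is min, and $\psi$ abbreviates $\mathit{val}(x,m)\wedge \mathit{val}(y,n)$.

$$\begin{aligned}
\mathit{one}(z)&\to \mathit{val}(z,1)\\
\mathit{minusOne}(z)&\to \mathit{val}(z,-1)\\
\mathit{add}(x,y,z)\wedge\psi&\to \mathit{val}(z,m+n)\\
\mathit{mul}^+(x,y,z)\wedge\psi\wedge(0\le m)\wedge(0\le n)&\to \mathit{val}(z,m\times n)\\
\mathit{mul}^-(x,y,z)\wedge\psi\wedge(m\le0)\wedge(n\le0)&\to \mathit{val}(z,0-m\times n)\\
\mathit{div}(x,y,z)\wedge\psi\wedge \mathit{nat}(k)\wedge(0\le m+n\times k)&\to \mathit{val}(z,k)\\
\mathit{out}(x)\wedge \mathit{val}(x,m)\wedge(0<m)&\to \mathit{yes}
\end{aligned}$$

A dataset describes a network of gates. If the inputs of a gate have limit values $a$ and $b$, then the best value it derives is

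- $a+b$ for $\mathit{add}$;
- $ab$ for $\mathit{mul}^+$, provided that $a,b\ge0$;
- $-ab$ for $\mathit{mul}^-$, provided that $a,b\le0$; and
- $\lfloor a/|b|\rfloor$ for $\mathit{div}$, provided that $a\ge0>b$.

Multiplication is split by sign as in the work of Leroux and Sutre [2007]. If a circuit over $0,1,+,\times$ computes $c$, then networks of linear size without $\mathit{div}$ compute both $c$ and $-c$. The second network uses $-1$ and $\mathit{mul}^-$ in place of $1$ and $\mathit{mul}^+$.

**Proof of Theorem 10.** The upper bounds follow from Theorem 6 and Lemma 8, since $n$ is moderate.

*Data complexity.* Write an instance of (R3) as inequalities $p(\xi_0,\dots,\xi_{r-1})\le0$, where each $p$ is a nonzero integer polynomial of degree at most two. Let $K=2^{2^k}$ and $N=K^r$. Both numbers have circuits of polynomial size.

We build a network with a distinguished object $X$. A value $t$ of $X$ with $0\le t<N$ encodes the tuple $\xi(t)$ of its base-$K$ digits. For $0\le j\le r$, the network computes

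$$y_j=\lfloor t/K^j\rfloor\qquad\text{and}\qquad\bar y_j=t-y_j=\lfloor(t+1)(K^j-1)/K^j\rfloor.$$

Note that $\xi_j(t)=y_j-Ky_{j+1}$.

For each monomial $\pi$ of degree at most two in the $y_j$, the network can compute both of the nonnegative numbers $\pm\pi+2N(t+1)$. This is immediate for the positive sign and for $\pi=1$. In the other cases, we use

$$\begin{aligned}
-y_j+2N(t+1)&=\bar y_j+(2N-1)t+2N,\\
-y_iy_j+2N(t+1)&=N^2-(y_i-N)(y_j-N)+N(\bar y_i+\bar y_j)+2N,
\end{aligned}$$

where the negated product is a $\mathit{mul}^-$ gate.

For each inequality, expand $p(\xi(t))$ without collecting terms. This gives a sum of terms $\pm c_\pi\pi$, where each $c_\pi>0$ has a polynomial-size circuit without subtraction. Let $c=\sum c_\pi$ and $L=2cN^2$, so that $|p(\xi(t))|<L$. The network computes

$$\sum c_\pi\big(\pm\pi+2N(t+1)\big)+2cN(N-1)(t+1)-1=p(\xi(t))+L(t+1)-1,$$

which is nonnegative. A $\mathit{div}$ gate divides this number by $L$. The result is $t+1$ if $p(\xi(t))>0$, and $t$ otherwise.

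We make $X$ the output of each of these final $\mathit{div}$ gates, and also of a gate computing $0$. We mark with $\mathit{out}$ a gate computing $t+1-N$. The resulting dataset $\mathcal D$ is computable in polynomial time.

If the instance has no solution, then induction on $t$ shows that $\mathit{val}(X,t)$ is entailed for all $0\le t\le N$, and so $\mathit{yes}$ is entailed. If $\xi(t)$ is a solution, give $X$ the value $t$ and each other object the value computed from $t$. This yields a model without $\mathit{yes}$. Hence $\mathcal P_{\mathit{net}}\cup\mathcal D\models \mathit{yes}$ if and only if the instance has no solution.

*Combined complexity.* Consider a language in N2ExpTime. By padding and the reduction above, a deterministic exponential-time machine maps each word $w$ to a dataset $\mathcal D_w$ such that $\mathcal P_{\mathit{net}}\cup\mathcal D_w\models \mathit{yes}$ exactly when $w$ is not in the language. This dataset has only object facts, and its objects can be named by bit strings of a common polynomial length. We may assume that the machine outputs it as a bit table indexed by predicates and tuples of names.

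The standard simulation of exponential time in plain Datalog [Dantsin et al., 2001] gives, in polynomial time, a program that derives the final tape contents, with cells addressed by tuples of bits. One further rule per predicate derives the facts of $\mathcal D_w$, with objects represented by such tuples. Adding $\mathcal P_{\mathit{net}}$, with each object variable replaced by a tuple of variables, completes the reduction. ∎

## C Proofs for Section 6

**Proof of Lemma 11.** In this proof, a number is *small* if its bit length obeys a bound of the form stated in the lemma. Let $z$ solve the second system, and let

$$g=\nabla q(z),\qquad Y=d\Delta(\eta+\|u\|),\qquad I=\{k\mid b_k-A_kz<d\Delta Y\}.$$

Consider an integer vector $y$ with $\|y\|\le Y$ and $A_Iy\le u_I$. Then $A(z+y)\le b$, so $q(z+y)\le\beta<q(z)+\eta$. Thus each such $y$ satisfies

$$g\cdot y+Q(y)<\eta.\tag{7}$$

Let $\theta_0=\eta+\max_e|Q(e)|$, where $e$ ranges over the directions. Let $\kappa=d!\,Y^d$ and $\theta=d\kappa\theta_0$. Let $E$ be the matrix with a row $(He)^{\mathsf T}$ for each direction $e$ such that $|g\cdot e|\le\theta$. Consider the following linear program over $\mathbb Q^d$, for which $0$ is feasible:

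$$\text{maximise }g\cdot y\quad\text{subject to}\quad A_Iy\le u_I,\quad Ey=0.\tag{8}$$

*Step 1: the optimum of (8) is less than $\eta$.* Suppose otherwise. Then there is a feasible integer vector $y$ with $\|y\|\le Y$ and $g\cdot y\ge\eta$, obtained as follows.

- If (8) is bounded, take a basic solution of the equations defining a minimal optimal face. By Cramer's rule, its norm is at most $d\Delta\|u\|$. It is integral because each nonzero minor of $\hat A$ divides each $u_k$.
- If (8) is unbounded, its recession cone has an integer generator $y_0$ with $\|y_0\|\le\Delta$ and $g\cdot y_0\ge1$. Take $y=\eta y_0$.

Write $y=\sum_e\lambda_ee$ as in Lemma A.1. By Cramer's rule, the ratio of any two coefficients $\lambda_e$ is at most $\kappa$.

Each $e$ in the sum satisfies $A_Ie\le u_I$. Indeed, for $k\in I\setminus S$ we have $A_ky\le0$ and hence $A_ke\le0$, while for $k\in S$ we have $A_ke\le d\Delta^2\le u_k$. So (7) gives $g\cdot e\le\theta_0$ for every $e$ in the sum. Since $\sum_e\lambda_e(g\cdot e)\ge0$, each of them also satisfies $g\cdot e\ge-d\kappa\theta_0=-\theta$.

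Therefore, all the corresponding $(He)^{\mathsf T}$ are rows of $E$, and $2Q(y)=\sum_e\lambda_e(He)\cdot y=0$. Now (7) gives $g\cdot y<\eta$, a contradiction.

*Step 2: the multipliers.* By linear programming duality,

$$g=A_I^{\mathsf T}\mu+E^{\mathsf T}\nu\quad\text{for some }\mu\ge0\text{ and }\nu\text{ with }\mu\cdot u_I<\eta.$$

We can choose an optimal dual solution whose nonzero entries correspond to linearly independent rows. Since $g$ is integral, Cramer's rule shows that $D\mu$ is integral. Set $\mu_k=0$ for $k\notin I$. This proves the required inequality. It also gives $\mu_k<\eta$ for $k\in S$, so these multipliers are small.

*Step 3: the equation.* Let $\varphi(z')=q(z')-\sum_{k\in S}\mu_kA_kz'$, and let $F$ consist of the rows of $A_{I\setminus S}$ and of $E$. By Step 2, $\nabla\varphi(z)$ lies in the row space of $F$. Hence the linear system

$$Fz'=Fz,\qquad\nabla\varphi(z')=F^{\mathsf T}\nu'\tag{9}$$

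in rational unknowns $z'$ and $\nu'$ has a solution with $z'=z$. As $\varphi$ is quadratic, every solution satisfies

$$\varphi(z')-\varphi(z)=\tfrac12\big(\nabla\varphi(z')+\nabla\varphi(z)\big)\cdot(z'-z)=0.$$

System (9) has rank at most $2d$, and all its coefficients and constants are small, except possibly the entries of $Fz$. An entry $(He)\cdot z=g\cdot e-h\cdot e$ is small by the definition of $E$. An entry $A_kz$ with $k\in I\setminus S$ is $b_k$ minus a small number. By Cramer's rule, some solution $z'$ is therefore the value at $(b_k)_{k\notin S}$ of an affine map with small coefficients. So $\varphi(z)=\varphi(z')$ is the value at $(b_k)_{k\notin S}$ of a polynomial of degree at most two with small coefficients. Finally,

$$\beta-\sum_{k\in S}\mu_kb_k=\varphi(z)+\big(\beta-q(z)\big)-\sum_{k\in S\cap I}\mu_k(b_k-A_kz).$$

The last two terms are small, by $0\le\beta-q(z)<\eta$ and the definition of $I$. Absorbing them into the constant coefficient gives $p$. ∎

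The next lemma bounds the amounts by which we shall lower the closure.

**Lemma C.1.** *Let $U$ be a nonempty set of at most $n$ indices, let $D$ be a positive integer, and let $\rho=D^n$. Let $\mathcal R$ be a set of pairs $(i,J)$ with $i\in U$, $J\in(\frac1D\mathbb N)^U$, and $\|J\|\le\rho$. Assume that the system*

$$v_i\le J\cdot v\qquad\text{for all }(i,J)\in\mathcal R\tag{10}$$

*has a strictly positive rational solution. Then it has one whose entries are positive multiples of $D$, are at most $W=D\rho\,n!\,(2D\rho)^n$, and satisfy $v_i\le\rho v_j$ for all $i,j\in U$.*

*Proof.* Let $a$ be a strictly positive solution, numbered so that $a_1\le a_2\le\cdots$. Define $v_1=1$ and $v_{j+1}=v_j\cdot\min(a_{j+1}/a_j,D)$. Then $1\le v_j\le\rho$ for all $j$.

Consider $(i,J)\in\mathcal R$. If some $j$ has $J_j>0$ and $v_j\ge Dv_i$, then $J\cdot v\ge v_i$ because $J_j\ge1/D$. Otherwise, each $j$ with $J_j>0$ satisfies $v_j/v_i\ge a_j/a_i$. For $j\le i$, this holds by construction. For $j>i$, it holds with equality, since $v_j<Dv_i$ means that no ratio between $i$ and $j$ was reduced. Hence $J\cdot v/v_i\ge J\cdot a/a_i\ge1$.

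The polytope defined by (10) and $1\le v_j\le\rho$ is thus nonempty. After multiplication by $D$, its inequalities have integer coefficients of magnitude at most $2D\rho$. The coordinates of a vertex therefore have a common denominator of at most $n!\,(2D\rho)^n$. Multiplying the vertex by this denominator and by $D$ gives the required solution. ∎

**Proof of Theorem 12.** Choose one number $D$ that meets the requirement of Lemma 11 for the violation systems of all rules at $x^*$. There are moderately many minors in total, each of magnitude at most $C$, so $D$ can be chosen short. The numbers $\rho$ and $W$ of Lemma C.1 are then short as well.

Lemma 11 gives a moderate bound $\Lambda$ on the bit length of the coefficients of $p$ whenever $\eta,\|u\|\le W$. We take $\Lambda$ large enough that it remains a bound after constants of the rule are substituted for some arguments of $p$, or some arguments are identified. The numbers $D$, $\rho$, $W$, and $\Lambda$ stay fixed for the rest of the proof.

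We order the nodes with finite values one at a time. Let $V$ be the set of those already ordered, and let $U\ne\emptyset$ be the set of the others. Call $(i,J)$ a *dependency* if $i\in U$, $J\in(\frac1D\mathbb N)^U$, $\|J\|\le\rho$, and

$$x^*_i-J\cdot x^*_U=p(x^*_V)\tag{11}$$

for some polynomial $p$ of degree at most two whose coefficients have at most $\Lambda$ bits. Let $\mathcal R$ be the set of all dependencies, and let $\mathbf 1_i\in\mathbb Q^U$ denote the unit vector for $i$.

**Claim.** *Some $\mathbf 1_j$ with $j\in U$ lies in the span of the vectors $\mathbf 1_i-J$ with $(i,J)\in\mathcal R$.*

Suppose not. Then the orthogonal complement of this span is contained in no coordinate hyperplane, so it contains a vector $w$ with no zero entry. For each $(i,J)\in\mathcal R$, we have $w_i=J\cdot w$ and $J\ge0$. Hence $(|w_j|)_{j\in U}$ is a strictly positive solution of (10). Let $v$ be the solution given by Lemma C.1.

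Obtain $x'$ from $x^*$ by subtracting $v_j$ at each node $j\in U$. Since $x^*$ is the least model, some rule (4) fails at $x'$. Its head node $i$ is in $U$, as otherwise the same $z$ would violate the rule at $x^*$.

The rule is head-quadratic, so its violation system at $x^*$ is (5) with $q=s$ and $\beta=x^*_i$, and this system has no solution. Its violation system at $x'$ is

$$Az\le b-u,\qquad q(z)>\beta-v_i.$$

Here $u_k=v_j$ if row $k$ bounds a variable by the value of a node $j\in U$, and $u_k=0$ otherwise. In the latter case, $b_k$ is an entry of $x^*_V$ or a constant of the rule.

Apply Lemma 11 with $\eta=v_i$. For $j\in U$, let $J_j$ be the sum of the $\mu_k$ over the rows belonging to $j$. Then (11) holds with coefficients of at most $\Lambda$ bits, and $J\cdot v<v_i$. This inequality implies $J_j<v_i/v_j\le\rho$ for all $j$. Hence $(i,J)\in\mathcal R$, so $J\cdot v<v_i$ contradicts (10). The claim follows.

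By the claim and Cramer's rule, $\mathbf 1_j$ is a combination of at most $n$ of the vectors $\mathbf 1_i-J$ with short coefficients. The same combination of the equations (11) expresses $x^*_j$ as a polynomial of degree at most two in $x^*_V$. Its coefficients have bit length polynomial in $n+\log D+\Lambda$, and this bound does not depend on $V$. We append $j$ to the order and repeat until $U$ is empty. ∎

**Proof of Theorem 13.** To decide non-entailment, guess a short triangular description with $x_{\mathit{goal}}=-\infty$ and use Lemma 8 to check that it describes a model. This procedure is sound by Section 4 and complete by Theorem 12, which gives both upper bounds. Hardness for coNP and coNExpTime is inherited from limit-linear programs.

For PosSLP-hardness, delete the $\mathit{div}$ rule from $\mathcal P_{\mathit{net}}$, which leaves a fixed head-quadratic program. Given a circuit, represent the value of each gate as a difference of two subtraction-free values, using

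$$(a^+-a^-)(b^+-b^-)=(a^+b^++a^-b^-)-(a^+b^-+a^-b^+)$$

for products. The output becomes $c^+-c^-$, where $c^+$ and $c^-$ have linear-size circuits over $0,1,+,\times$. Build networks for $c^+$ and $-c^-$, add their outputs, and mark the sum with $\mathit{out}$. Then $\mathit{yes}$ is entailed if and only if the circuit has a positive value.

Finally, PosSLP and its complement reduce to each other via $c\mapsto1-c$. If data complexity is in coNP for every fixed head-quadratic program, then PosSLP is in coNP, and hence in NP. Conversely, if PosSLP is in NP, then it is in $\mathrm{NP}\cap\mathrm{coNP}$, and so $\mathrm{coNP}^{\mathrm{PosSLP}}=\mathrm{coNP}$. ∎
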